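# Biased measures for random hypergraph bicoloring: interactions at distance 2 delay clustering at leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform measure over the proper bicolorings of a $k$-uniform hypergraph of degree $l+1$ has its clustering threshold at $l\sim 2^{k-1}\ln k$. Budzynski and Semerjian found that a bias with interactions at distance 1 changes the third term in the large $k$ expansion of this threshold, and asked which term a bias of finite range can change. We prove that it can change the first one, if it is allowed to break the spin-flip symmetry. For all large $k$ we construct biases of range 2, tuned to the degree, that are non-reconstructible up to $l=1.03\cdot 2^{k-1}\ln k$. A larger range, still independent of $k$, reaches $l=1.2\cdot 2^{k-1}\ln k$. These statements concern the tree reconstruction problem that defines the clustering threshold in the cavity method. They hold for every translation-invariant replica symmetric solution of maximal Bethe free-entropy.

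## I. Introduction

A proper bicoloring of a $k$-uniform hypergraph assigns a spin $\pm1$ to each vertex so that no hyperedge is monochromatic. On random hypergraphs of degree $l+1$, with $k$ large, such solutions exist up to $l\sim 2^{k-1}k\ln 2$. The uniform measure over solutions splits into clusters much earlier, at the dynamic threshold $l_{\rm d}$ [1]. The cavity method locates this threshold through a problem on a tree [2]. One samples a configuration from the replica symmetric (RS) solution, and asks whether distant spins carry information on the root.

For the uniform measure the leading term of $l_{\rm d}$ was established in [3]. The expansion
$$l_{\rm d}=2^{k-1}\big(\ln k+\ln\ln k+\gamma_{\rm d}+o(1)\big),\qquad \gamma_{\rm d}\approx0.871, \tag{1}$$
was derived in [4]. The corresponding scale in random $k$-SAT matters for algorithms. It is reached by the search algorithm of [5], low degree algorithms fail a constant factor above it [6], and recent work gives samplers that succeed up to the reconstruction threshold [7].

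The threshold belongs to a measure, so one can try to move it by weighting the solutions unequally. This was done for bicoloring in [8], and for continuous variables in [9,10]. The closest work to ours is that of Budzynski and Semerjian [11]. They weight each vertex by a function of its number of forcing hyperedges, those in which it is alone in its color. Solving their large $k$ equations numerically, they find that $\gamma_{\rm d}$ rises to about $0.977$. To our knowledge this is the best published result for bicoloring at large $k$. The recent rigorous studies of reconstruction on hypertrees [12,13] concern spin-flip symmetric weights that factorize over hyperedges.

The conclusion of [11] asks at which order of (1) a bias of finite range can beat the uniform measure, and suggests distance 2 as a next step. We show that the gain can occur at the leading order, and that distance 2 is enough.

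**Theorem 1.** *Let $(\kappa,r)=(1.03,\,2)$, or let $\kappa=6/5$ and $r$ be a suitable absolute constant. For all large enough $k$ and every integer $l$ with*
$$2^{k-2}\ln k\le l\le\kappa\,2^{k-1}\ln k, \tag{2}$$
*there is a bias of range $r$, depending on $k$ and $l$, whose dominant RS solutions are all non-reconstructible. The bias gives positive weight to every proper bicoloring. It is not spin-flip symmetric.*

An RS solution is called dominant if it maximizes the Bethe free-entropy among translation-invariant marginals (Section III). Such solutions exist, so the theorem does not describe a merely metastable phase. As in [11], the reconstruction problem is posed on the tree. We do not prove the cavity hypothesis that identifies the RS solution with the local limit of the measure on a random hypergraph.

The construction rests on a small imbalance between the colors. Take $l=\kappa2^{k-1}\ln k$ and a fraction $\frac12+O(1/k)$ of $+$ spins. If a vertex sees about $V\ln k$ hyperedges whose other spins are all $+$, it sees only about $(\kappa^2/V)\ln k$ whose other spins are all $-$. For $V>\kappa^2$, recoloring from $+$ to $-$ therefore remains easy. We picture a solution as the result of several rounds of such recolorings, which remove the all-$+$ hyperedges of an imperfect initial coloring.

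Two facts make this picture useful. An observer at the boundary of the tree loses track of the rounds one at a time, beginning with the last. Moreover, the round in which a vertex was recolored can be read from the final spins near it, so that a weight on histories becomes a bias of finite range.

Several ingredients have precedents. Changing values in one direction only is the principle of Pluhár's greedy coloring [14] and of the first phase of the algorithm in [5]. Our labels are a variant of the whitening times used in [15] to delay rigidity. The proof of non-reconstruction follows Sly's plan [16], a coupling stage followed by a contraction stage. Lemma 5(i) is an elementary form of amplification by shuffling, an idea from differential privacy [17].

Section II defines the bias and Section III describes its RS solutions. Section IV proves non-reconstruction under three numerical conditions, which are checked in Section V. Section VI lists open questions. Two technical arguments are given in Appendices A and B.

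## II. Definitions

### A. Biases of range $r$, and schedules

We write $\partial a$ for the vertices of a hyperedge $a$ and $\partial i$ for the hyperedges containing a vertex $i$. Vertices that share a hyperedge are at distance 1. A bias of range $r$ gives a proper bicoloring $\underline\sigma$ the weight $\prod_i\varphi_i(\underline\sigma)$, where $\varphi_i>0$ depends only on the isomorphism class of the colored ball of radius $r$ around $i$.

Let $I(D;U)=D\ln(D/U)-D+U$ be the Poisson rate function. Our bias is built from the following data, which do not depend on $k$.

A **$(\kappa,r)$-schedule**, with $r\ge2$, consists of a number $D_0>0$ and two sequences
$$V_0>V_1>\dots\to V_*>0,\qquad 1=\theta_0>\theta_1>\dots\to0 .$$
The ratios $\theta_{t+1}/\theta_t$ must stay in a compact subset of $(0,1)$, and $x_t=V_{t-1}-V_t$ must be at least $e^{-Ct}$ for some constant $C$. With
$$U_t=\sum_{s>t}\theta_sx_s\quad(t\ge0),\qquad D_t=\theta_tV_t\quad(t\ge1),$$
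we require:

- **(S1)** $\ \sup_{t\ge0}\,[\,I(D_t;U_t)+\kappa^2/V_t\,]<1$.
- **(S2)** $\ I(D_0;V_0)<1$.
- **(S3)** $\ I(\theta_tV_t;V_t)>1$ for $1\le t\le r-2$, and $I(\theta_{r-1}V_*;V_*)>1$.

The first two conditions will make the observer forget the rounds and then the initial coloring. The third makes the rounds readable from the spins.

We fix a schedule until Section V, and take $l$ as in (2). We also fix $\delta>0$ so small that:

- the left sides of (S1) and (S2) are at most $1-3\delta$;
- $(1+\delta)^2\theta_{t+1}\le\theta_t$ for all $t$;
- (S3) remains true when each $\theta_t$ is replaced by $(1+\delta)\theta_t$.

### B. The bias

Put $L=\ln k$, $\alpha=(l+1)/k$ and $\varepsilon=e^{-L^{1/4}}$. Let $T$ be the first index with $\theta_T\le L^{-1/2}$. Then $T\to\infty$, $T=O(\ln L)$, $\theta_T\asymp L^{-1/2}$, and $x_t\ge L^{-C}$ for $t\le T$. For $1\le t\le T$ define
$$\bar t=\begin{cases}t&\text{if } t\le r-2,\\ T&\text{otherwise,}\end{cases}\qquad \tau_t=(1+\delta)\,\theta_tV_{\bar t}\,L .$$

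A coloring determines a label $\xi_i\in\{0,1,\dots,T,\infty\}$ at each vertex, as follows. Let $p_i^{(s)}$ be the number of $a\in\partial i$ whose other vertices all have labels greater than $s$.

1. The $+$ vertices receive the label $\infty$.
2. For $t=T,T-1,\dots,1$ in turn, each unlabeled vertex with $p_i^{(\bar t)}\le\tau_t$ receives the label $t$. Since $\bar t\ge t$, this uses only labels already assigned.
3. The remaining vertices receive the label $0$.

We call $1,\dots,T$ the *intermediate* labels. They stand for the rounds of recoloring.

Set $w_t=\theta_t$ for $t<T$, $w_T=\varepsilon$, and $w_{T+1}=w_\infty=0$. Define a law $\nu_*$ on labels by
$$l\,\nu_*(>t)^{k-1}=V_tL\qquad(0\le t\le T).$$
Thus $\nu_*(0)$ and $\nu_*(\infty)$ are $\frac12+O(1/k)$, while $\nu_*(t)\asymp x_t/k$ for intermediate $t$. Finally, let
$$Y(\mu)=\mu(\le T)^k+\sum_{t=0}^T(w_t-w_{t+1})\,\mu(>t)^k,\qquad \lambda_\xi=\nu_*(\xi)\exp\Big(\alpha\,\frac{\partial Y}{\partial\mu(\xi)}(\nu_*)\Big). \tag{3}$$
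Note that $|\ln\lambda_\xi|=O(L)$. The biased measure is
$$\rho(\underline\sigma)=\frac1Z\prod_i\lambda_{\xi_i}\prod_aW(\underline\xi_{\partial a}),\qquad W(\xi_1,\dots,\xi_k)=w_{\min_j\xi_j}\;\mathbb I[\max_j\xi_j=\infty]. \tag{4}$$

The factor $W$ vanishes exactly on monochromatic hyperedges. The labels $t\ge r-1$ are determined by the ball of radius 1, and each of the $r-2$ remaining steps adds 1 to this radius. Sharing each factor $W$ equally among its $k$ vertices shows that (4) is a bias of range $r$.

For $r=2$ the label of a $-$ vertex depends only on its number $p_i=p_i^{(T)}$ of forcing hyperedges. The weight of a solution then has the form
$$\prod_i\psi_{\sigma_i}(p_i)\ \prod_a\ \max_{j\in\partial a,\ \sigma_j=-1}w(p_j),$$
with $w$ a non-decreasing step function. This is the bias of [11], made dependent on the color, with one extra factor on each hyperedge.

### C. Factor graph and auxiliary variables

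Following [11], we remove the short loops of the interaction by placing a variable on each edge $(i,a)$. This variable is
$$(\xi_i,m_{a\to i}),\qquad m_{a\to i}=\min_{j\in\partial a\setminus i}\xi_j .$$
The value $(\infty,\infty)$ never occurs in a solution and is discarded.

For a sequence $(m_1,\dots,m_{l+1})$, write $p^{(s)}=\#\{b:m_b>s\}$. For $\xi\le T$, let $\Omega_\xi$ be the set of sequences satisfying
$$p^{(\bar t)}>\tau_t\ \text{ for all }\xi<t\le T,\qquad\text{and}\qquad p^{(\bar\xi)}\le\tau_\xi\ \text{ if }\xi\ge1. \tag{5}$$
Let $\Omega_\infty$ contain all sequences with no entry $\infty$.

By downward induction on the label, a labeling with $\prod_aW>0$ comes from a solution exactly when $(m_{a\to i})_{a\in\partial i}\in\Omega_{\xi_i}$ for every $i$. So (4) is a graphical model with the topology of the hypergraph. Its vertex factors are $\lambda_\xi\mathbb I[\Omega_\xi]$ and its hyperedge factors are $W$.

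### D. Conventions and two estimates

Constants $c,C>0$ and asymptotic notation as $k\to\infty$ depend only on the schedule. They are uniform in $l$, in the labels, and in the depth $n$ used below.

The letter $\beta$ denotes a bound of the form $Ce^{-c\sqrt L}$, which may change from line to line. In particular $\sqrt\beta$ and $\beta\varepsilon^{-C}L^C$ are again written $\beta$. We put $\beta_0=\beta/k$, $\beta_\infty=0$, and $\beta_t=\beta$ for intermediate $t$. We also set $x_\infty=V_T$, so that $\sum_{m>s}x_m=V_s$ when the sum runs over labels.

A tuple $\underline\xi=(\xi_1,\dots,\xi_{k-1})$ is *generic* if it contains at least two labels $0$ and at least one label $\infty$. Otherwise it is *special*. We write $J$ for its number of intermediate labels.

**Lemma 2.** *Let $\xi_1,\dots,\xi_{k-1}$ be independent with law $\mu=\nu_*+O(\beta/k)$. For labels $m\ge1$ and $t\le T$,*
$$l\,\mathbb P(\min\underline\xi=m)=(1+o(1))x_mL,\qquad l\,\mathbb P(\max\underline\xi\le t)\le(1+o(1))\frac{\kappa^2L}{V_t},\qquad l\,\mathbb P(\text{special})=O(kL).$$
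*Given $\min\underline\xi=m$, or given $\max\underline\xi\le T$, the number $J$ is stochastically at most $1+{\rm Bin}(k,C/k)$.*

*Proof.* We have $l\mu(>t)^{k-1}=V_tL+O(\beta)$ and $x_m\ge L^{-C}$, which gives the first estimate. The second follows from $\mu(\le t)\mu(>t)\le1/4$. The third follows from $\mu(0),\mu(\infty)=\frac12+O(1/k)$. For the last claim, in the case of the minimum, condition also on the first position carrying $m$. In both cases the remaining labels are independent, and each is intermediate with probability $O(1/k)$. ∎

The next lemma says that the constraints (5) are rarely felt.

**Lemma 3.** *Let $\xi\le T$, and draw $l$ or $l+1$ independent values from a law $q$ with*
$$l\,q(m)=(1+o(1))\,w_{\min(\xi,m)}\,x_mL\qquad(m\ge1). \tag{6}$$
*With probability at least $1-\beta_\xi$, all the inequalities (5) hold with a margin of at least 2.*

*Proof.* For $s\ge\xi$ the count $p^{(s)}$ is binomial with mean $(1+o(1))w_\xi V_sL$. If $\xi\ge1$, each mean in (5) lies on the correct side of its threshold by a factor at least $1+\delta-o(1)$. All thresholds exceed $c\sqrt L$, so the Chernoff bound gives a failure probability at most $Te^{-c\sqrt L}$.

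If $\xi=0$, the Chernoff bound gives
$$\mathbb P\big(p^{(\bar t)}\le\tau_t+2\big)\le k^{-I((1+\delta)\theta_tV_{\bar t};\,V_{\bar t})+o(1)}\le k^{-1-c}.$$
Here we used (S3), together with $V_T\ge V_*$ and $\theta_t\le\theta_{r-1}$ for $t\ge r-1$. A union bound over $t$ finishes the proof. ∎

## III. The replica symmetric solutions

### A. Bethe free-entropy and Belief Propagation

A translation-invariant system of marginals is a pair $(\pi,Q)$. Here $\pi$ is an exchangeable law on $k$-tuples of labels with $W>0$. The law $Q$ bears on $(\xi;m_1,\dots,m_{l+1})$, is exchangeable in the $m_b$, and is supported on $\Omega_\xi$. Both must induce the same law $\mu(\xi)q_\xi(m)$ on an edge variable. The Bethe free-entropy is
$$\phi(\pi,Q)=H(Q)+\alpha H(\pi)-(l+1)H(\xi,m)+\mathbb E_\mu\ln\lambda_\xi+\alpha\,\mathbb E_\pi\ln W, \tag{7}$$
where $H$ is the Shannon entropy. A **dominant RS solution** is a maximizer of this continuous function on the compact set of such pairs.

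A pair is a positive fixed point of Belief Propagation (BP) if there are positive messages $\eta,\widehat\eta$ with
$$\pi\propto W\prod_{j=1}^k\eta(\xi_j,m_j),\qquad Q\propto\lambda_\xi\,\mathbb I[\Omega_\xi]\prod_{b=1}^{l+1}\widehat\eta(\xi,m_b),\qquad \mu(\xi)q_\xi(m)\propto\eta(\xi,m)\widehat\eta(\xi,m). \tag{8}$$
Throughout, $m_j$ is the smallest label among the other $k-1$ vertices of the hyperedge.

### B. The broadcast process

A fixed point defines a Markov process on the tree. Suppose the edge above a vertex carries $(\xi,m)$. Draw the labels in its $l$ descending hyperedges independently from
$$\widehat p_\xi(\underline\xi)\propto W(\xi,\underline\xi)\prod_{j=1}^{k-1}\eta(\xi_j,m_j). \tag{9}$$
Then condition on the event that $m$ and the $l$ minima $\min\underline\xi$ form a sequence in $\Omega_\xi$. Call $z(\xi,m)$ the probability of this event. Taking marginals in (8) gives, for each fixed $\xi$,
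$$\widehat\eta(\xi,m)\propto\widehat p_\xi(\min\underline\xi=m),\qquad \eta(\xi,m)=\nu(\xi)\frac{z(\xi,m)}{z(\xi,0)}, \tag{10}$$
where $\nu(\xi)=\eta(\xi,0)$ is normalized to be a probability law. We always have $z(\infty,m)=1$.

Let $P^n_{\xi,m}$ be the law of the array of edge variables $n$ generations below an edge carrying $(\xi,m)$. We call this array the *observation*. The fixed point is **non-reconstructible** if the total variation distances between the laws $P^n_{\xi,m}$ tend to zero as $n\to\infty$. By the Markov property, the point-to-set correlation function $C_n$ of [11] then tends to zero.

All we need to know about the dominant solutions is the following statement, proved in Appendix A.

**Proposition 4.** *For large $k$, every dominant RS solution is a positive BP fixed point with*
$$\nu=\nu_*+O(\beta/k),\qquad z(\xi,m)\ge1-\beta_\xi .$$

## IV. Absence of a dynamic transition

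We fix a dominant solution and prove that it is non-reconstructible.

### A. Hiding a few samples among many

Write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure. For probability laws put
$$d(S,R)^2=\sum(\sqrt S-\sqrt R)^2,\qquad \chi(S,R)^2=\sum(S-R)^2/R .$$
We use the standard inequalities $d^2\le\|S-R\|\le2d$ and $\max(d,\|S-R\|)\le\chi$. The quantity $d^2$ is jointly convex, subadditive on products, and non-increasing under Markov kernels. The quantity $1+\chi^2$ is multiplicative on products.

Let $F$ be a measure of mass in $[\frac12,1]$, and let $\varepsilon\le\zeta\le1$. We say that a measure $F'$ of mass $O(L/l)$ is *$\zeta$-absorbed* by $F$ if it lies within $O(\zeta L/l)$ of a measure bounded by $O(k^{-\delta})F$.

**Lemma 5.** *(i) Place independent samples from $S_1,\dots,S_K$ at uniformly random distinct positions of an array of length $M$, and fill the other positions independently from $R$. In either distance $d$ or $\|\cdot\|$, the resulting law is within*
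$$\sqrt{K/M}\ \sum_{j=1}^K\chi(S_j,R)$$
*of $R^{\otimes M}$.*

*(ii) Suppose $F'$ is $\zeta$-absorbed by $F$. Let $R$ be the normalization of $F$, and let $R'$ be the normalization of a measure within $O(\beta/l)$ of $F+F'$. Then $\|R'^{\otimes M}-R^{\otimes M}\|=O(\zeta L)$ for all $M\le l$.*

*Proof.* (i) For $K=1$ the density with respect to $R^{\otimes M}$ is an average of $M$ independent copies of $S_1/R$. Its variance is $\chi(S_1,R)^2/M$. In general, replace the $S_j$ by $R$ one at a time, conditioning on the positions of those still to be replaced. At least $M-K+1\ge M/K$ positions are available at each step.

(ii) Replacing $F'$ by its bounded approximation $F''$, and dropping the error $O(\beta/l)$, costs $O(\zeta L/l)$ per coordinate. The normalization of $F+F''$ has $\chi^2$ distance at most $4\sum F''^2/R=O(k^{-\delta}L/l)$ from $R$. Its $M$-th power is thus within $O(\sqrt{k^{-\delta}L})\le\varepsilon$ of $R^{\otimes M}$. ∎

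### B. The intermediate labels

Abbreviate $P^n_\xi=P^n_{\xi,0}$. We say that an intermediate label $t$ is **$\zeta$-hidden at depth $n$** if there is a probability law $\widetilde P_t$ with
$$\|P^n_t-\widetilde P_t\|\le\zeta,\qquad \widetilde P_t\le k^{1-\delta}P^n_\infty. \tag{11}$$
Passing from one depth to the next applies the same Markov kernel to all the laws. Hence (11) persists at larger depths.

Call *free broadcast* the process in which the conditioning on $\Omega_\xi$ is omitted at the root only. By Proposition 4 its law is within $\beta_\xi$ of the true one, whatever $m$ is. Therefore $\|P^n_{\xi,m}-P^n_\xi\|\le\beta_\xi$ for $n\ge1$.

Fix $n\ge1$ and drop it from the notation. For a set $\mathcal X$ of tuples define
$$F_\xi[\mathcal X]=\sum_{\underline\xi\in\mathcal X}W(\xi,\underline\xi)\bigotimes_j\nu(\xi_j)P_{\xi_j}.$$
This approximates the unnormalized law of the observation below one hyperedge:
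$$\Big\|\sum_{\underline\xi\in\mathcal X}W(\xi,\underline\xi)\bigotimes_j\eta(\xi_j,m_j)P_{\xi_j,m_j}-F_\xi[\mathcal X]\Big\|\le\frac\beta l. \tag{12}$$
To see this, sort the tuples by their number of zeros.

- With two or more zeros, all $m_j$ vanish and there is no error.
- Tuples with exactly one zero have mass $O(kL/l)$. Only that zero can have $m_j\ne0$, and its relative error is $\beta/k$.
- Tuples with no zero have mass $O(L/l)$. Their relative error $(1+\beta)^J-1$ has mean $O(\beta)$ by Lemma 2.

Now let $0\le t\le T$, and suppose that all labels in $(t,T]$ are $\zeta$-hidden at depth $n$, with $\varepsilon\le\zeta\le1$. Split the tuples into four classes:
$$\mathcal A=\{\min>t\},\quad \mathcal B=\{\max\le t\},\quad \mathcal C=\{\min\le t<\max\le T\},\quad \mathcal D=\{\min\le t,\ \max=\infty\}.$$
The classes $\mathcal B$ and $\mathcal C$ have zero weight unless the root label is $\infty$.

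**Lemma 6.** *Under this hypothesis, for every root label $\xi\ge t$:*

*(a) $F_\xi[\mathcal D]=:F$ does not depend on $\xi$, and its mass lies in $[\frac12,1]$;*

*(b) $F_\xi[\mathcal C]$ is $\zeta$-absorbed by $F$;*

*(c) $F_\xi[\mathcal A]$ is either zero, or has mass at least $\varepsilon^2/l$ and a normalization within $O(\zeta)$ of $P_\infty^{\otimes(k-1)}$.*

*Proof.* (a) On $\mathcal D$ the weight is $w_{\min\underline\xi}\le 1$ for every $\xi\ge t$. All generic tuples lie in $\mathcal D$ and have weight 1.

(b) By Lemma 2 the mass is $O(L/l)$, and replacing $P_s$ by $\widetilde P_s$ for all $s\in(t,T]$ costs $O(\zeta L/l)$. Group the tuples according to the nonempty set of positions with labels above $t$, and to the labels elsewhere. The weight is constant on each group. At each of those positions we have
$$\sum_{t<s\le T}\nu(s)\widetilde P_s\le Ck^{-\delta}\,\nu(\infty)P_\infty .$$
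A group is therefore bounded by $Ck^{-\delta}$ times the term of $F$ that has $\infty$ at these positions. Different groups use different terms.

(c) The bound on the mass follows from Lemma 2. Given the minimum, $W$ is constant, except that it may vanish when $J=k-1$. So $J$ has bounded moments under the normalized weights. Given the multiset of labels, their positions are uniform. Replacing each intermediate $P_s$ by $\widetilde P_s$ costs $J\zeta$. Since $\chi(\widetilde P_s,P_\infty)^2\le k^{1-\delta}$, Lemma 5(i) bounds the remaining distance by $O(J^{3/2}k^{-\delta/2})$. ∎

Let $E_K$ be the event that exactly $K$ of the $l$ hyperedges below the root lie in $\mathcal A$ and none lies in $\mathcal B$. Combining (12), Lemma 6 and Lemma 5(ii) gives the central comparison.

> **(∗)** Let $K=O(L)$ and $\xi\in\{t,\infty\}$, with $E_K$ of positive probability. In the free broadcast conditioned on $E_K$, the observation at depth $n+1$ is within $O(\zeta L)$ of a law that does not depend on $\xi$.

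In that law, $K$ hyperedges at uniform positions carry $P_\infty^{\otimes(k-1)}$, and the others carry the normalization of $F$.

We next estimate the probability of $E_K$ when the root is $\infty$, in which case the free and true broadcasts coincide. The mean number of hyperedges in $\mathcal B$ is at most $(1+o(1))\kappa^2L/V_t$. The mean number in $\mathcal A$ is $(1+o(1))U'_tL$, where $U'_t=\sum_{t<s\le T}w_sx_s$.

Uniformly in $t<T$, we have $I(D_t;U_t')=I(D_t;U_t)+o(1)$. For fixed $t$ this holds because $U'_t\to U_t$. For large $t$ both sides are $O(t\theta_t+L^{-1/4})$, because $U'_t\ge w_{t+1}x_{t+1}$ and $\theta_{T-1}\ln(1/\varepsilon)=O(L^{-1/4})$. Stirling's formula and (S1) now give
$$\mathbb P_\infty(E_K)\ge k^{-I(D_t;U_t)-\kappa^2/V_t-o(1)}\ge k^{2\delta-1}\qquad\text{if } t<T\text{ and } K=(1+o(1))D_tL. \tag{13}$$
For $t=T$ the class $\mathcal A$ has zero weight, and (S1) gives $\mathbb P_\infty(E_0)\ge k^{2\delta-1}$.

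Suppose now that $t\ge1$. In the free broadcast from the root label $t$, the number $K$ of hyperedges in $\mathcal A$ is binomial with mean $(1+o(1))w_tV_tL$. If $t<T$, it is within a factor $1\pm L^{-1/10}$ of its mean, except with probability $2e^{-cL^{3/10}}\le\varepsilon$. If $t=T$, it is zero except with probability $O(\varepsilon L)$. Call these values of $K$ typical.

Define $\widetilde P_t$ as the mixture of the laws $P^{n+1}_\infty(\,\cdot\,|E_K)$ over typical $K$, with weights proportional to their probabilities under the root label $t$. The events $E_K$ are disjoint, so the lower bounds above give $\widetilde P_t\le k^{1-2\delta}P_\infty^{n+1}$. By (∗), $\|P_t^{n+1}-\widetilde P_t\|=O(\zeta L)$. Thus the label $t$ is $CL\zeta$-hidden at depth $n+1$.

We start this induction with $t=T$, $n=1$ and $\zeta=\varepsilon$, where the hypothesis is empty. Since $T=O(\ln L)$, we have $(CL)^T\varepsilon\le\sqrt\varepsilon$. Hence **all intermediate labels are $\sqrt\varepsilon$-hidden from depth $T+1$ on**.

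### C. The labels $0$ and $\infty$

Take $t=0$, $\zeta=\sqrt\varepsilon$, $n=T+1$ and $K=\lfloor D_0L\rfloor$. The event $E_K$ has probability at least $k^{2\delta-1}$ under the root label $\infty$, by (13). The same bound holds in the free broadcast from $0$, by (S2), because there the mean number of hyperedges in $\mathcal A$ is $(1+o(1))V_0L$.

The constraint $\Omega_0$ fails with probability at most $\beta/k$, and hence with probability $o(1)$ given $E_K$. By (∗), the two laws conditioned on $E_K$ are at distance $o(1)$. So there is a measure $S$ of mass $k^{\delta-1}$ with
$$S\le P_0^{T+2}\qquad\text{and}\qquad S\le P_\infty^{T+2}.$$

We now apply Lemma 6 at depth $n=T+2$, again with $t=0$. Expand $P_\infty^{\otimes(k-1)}=\sum_XS_X$, where $S_X$ has the factor $S$ at the positions in $X$ and $P_\infty-S$ elsewhere. The tuples with one label $0$ and $k-2$ labels $\infty$ show that
$$F\ge c\,2^{-k}\sum_X|X|\,S_X .$$
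Under the masses of the $S_X$, the size $|X|$ is binomial with mean about $k^\delta$. The terms with $|X|<k^\delta/2$ thus have total mass at most $e^{-ck^\delta}$. Since $2^{-k}\asymp L/l$, the measure $2^{-k}P_\infty^{\otimes(k-1)}$ is $\zeta$-absorbed by $F$. By Lemma 6(c), so is $F_\xi[\mathcal A]$.

The measure $F_\xi[\mathcal B]$ is a multiple of $P_0^{\otimes(k-1)}$. It is absorbed by the same argument with $0$ and $\infty$ exchanged. The class $\mathcal C$ is covered by Lemma 6(b).

Lemma 5(ii) then places every $P^{T+3}_{\xi,m}$ within $O(L\sqrt\varepsilon)$ of the $l$-th power of the normalization of $F$. In particular,
$$\max\|P^n_{\xi,m}-P^n_{\xi',m'}\|=o(1)\qquad\text{for all } n\ge T+3. \tag{14}$$

### D. The large $n$ limit

It remains to show that these distances tend to zero with $n$ at fixed large $k$. For $n\ge T+3$ put
$$h_n=\max_{\xi,\xi'}d(P^n_\xi,P^n_{\xi'})^2,\qquad g_n=\max_{\xi,m}d(P^n_{\xi,m},P^n_\xi)^2 .$$
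We shall prove that
$$h_{n+1}\le CkL\,g_n+2^{-k/2}h_n,\qquad g_{n+1}\le\tfrac14\,g_n+2^{-k/2}h_n. \tag{15}$$
These bounds imply that $g_n+k^{-2}h_n$ is at least halved at each step, which is non-reconstruction.

Give each hyperedge below the root a *type*: either "generic", or "special with minimum $m$" for some $m\ge0$. The constraint at the root depends only on the types. Given the types, the hyperedges are therefore independent. A generic hyperedge has an observation law $\Gamma$ that does not depend on the root.

Let $\bar P=\sum_\xi\nu(\xi)P^n_\xi$ and $\Pi=\bar P^{\otimes(k-1)}$. From $P^n_\xi\le\bar P/\nu(\xi)$ and $d(P^n_\xi,\bar P)^2\le h_n$ we get $\chi(P^n_\xi,\bar P)^2\le4h_n/\nu(\xi)$. We have $h_n=o(1)$ by (14), and $\nu(\xi)\ge L^{-C}/k$. The inequality $\prod(1+y_j)-1\le(\sum y_j)\prod(1+y_j)$ then gives
$$\chi\Big(\bigotimes_jP^n_{\xi_j},\Pi\Big)\le e^{o(k)}\,k^{2J/3}\sqrt{h_n}. \tag{16}$$
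The factor $k^{2J/3}$ is harmless on average, since
$$\sum_{\underline\xi\ \rm special}(2k^{2/3})^J\prod_j\nu(\xi_j)\le2k\big(\tfrac12+O(k^{-1/3})\big)^{k-2}=2^{-k+o(k)}. \tag{17}$$

We draw three consequences.

1. The law $\Pi$ is a mixture of $\Gamma$ and of the products indexed by special tuples. So (16), (17) and the triangle inequality in $L^2(\Pi)$ give $\chi(\Gamma,\Pi)\le2^{-k+o(k)}\sqrt{h_n}$.
2. In the observation law of a special type, replace every $P^n_{\xi_j,m_j}$ by $P^n_{\xi_j}$. At most one factor changes if the minimum is $0$, and at most $J$ change otherwise. By Lemma 2 the cost in $d^2$ is $O(g_n)$.
3. The law so obtained has $\chi$ distance at most $e^{o(k)}\sqrt{h_n}$ from $\Pi$. This follows from (16) and (17), because every possible type has probability at least $2^{-k-o(k)}$.

Consider an array of $M\le l$ hyperedges, of which $K$ have prescribed special types and sit at uniformly random positions, the others being generic. By these three facts and Lemma 5(i), its observation law $G$ satisfies
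$$d(G,\Pi^{\otimes M})^2\le CKg_n+e^{o(k)}\big(2^{-k}+K^3/M\big)h_n. \tag{18}$$
Take $M=l$ and average over the types. Before the conditioning on $\Omega_\xi$, which has probability at least $1/2$, the number $K$ is binomial with mean $O(kL)$. This proves the first bound in (15).

For the second bound we couple the sequences of types below $(\xi,m)$ and below $(\xi,0)$. First couple the two sequences of minima so that they coincide with probability $1-\beta$. Wherever both minima are $0$, use a common coin to choose between generic and special. Finally apply a common uniform permutation.

Let $X$ be the set of positions where both hyperedges are special with minimum $0$. Let $K$ be the number of positions where at least one minimum is nonzero. Condition on $X$ and on the multiset of pairs of types.

If the two sequences coincide, so do the two observation laws. Otherwise the laws share a common factor on $X$, and (18) applies to both of them on the other $l-|X|$ positions, with at most $K$ special hyperedges. Using $l-|X|\ge l/(|X|+1)$ and convexity,
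$$g_{n+1}\le C\,\mathbb E\big[K\,\mathbb I[\text{the sequences differ}]\big]\,g_n+e^{o(k)}\,\mathbb E\Big[2^{-k}+\frac{K^3(|X|+1)}l\Big]h_n .$$
Since $\mathbb EK^2=O(L^2)$, the first coefficient is $O(L\sqrt\beta)$. The second is $2^{-k+o(k)}$. This proves (15).

We have shown that **the conclusion of Theorem 1 holds for every pair $(\kappa,r)$ that admits a schedule**.

## V. Results

### A. Interactions at distance 2

Take $\kappa=1.03$, $V_0=2$, $D_0=0.375$, and for $t\ge1$
$$V_t=1.5+0.13\cdot2^{-(t-1)},\qquad\theta_t=0.1\,(3/4)^{t-1}.$$
Then $V_*=1.5$, $U_0=0.0448$, and $U_t=0.0078\,(3/8)^{t-1}$ for $t\ge1$.

Condition (S2) holds because $I(0.375;2)<0.998$. For $r=2$, condition (S3) is the single inequality $I(0.15;1.5)>1$, and this value exceeds $1.004$. The first cases of (S1) are:

| $t$ | $V_t$ | $D_t$ | $U_t$ | $I(D_t;U_t)+\kappa^2/V_t$ |
|---|---|---|---|---|
| 0 | 2 | 0.375 | 0.0448 | $<0.998$ |
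| 1 | 1.63 | 0.163 | 0.0078 | $<0.992$ |
| 2 | 1.565 | 0.117375 | 0.002925 | $<0.997$ |
| 3 | 1.5325 | 0.086203125 | 0.001096875 | $<0.984$ |

For $t\ge4$ we have $\kappa^2/V_t<0.708$ and $D_t/U_t\le19.5\cdot2^{t-1}$. Hence
$$I(D_t;U_t)\le0.152\,(3/4)^{t-1}\big(2+0.7(t-1)\big)+U_t<0.27 .$$
So this is a $(1.03,2)$-schedule.

### B. A larger bounded range

Take $\kappa=6/5$ and $V_*=1.45$. We start from a continuous profile. For $V\ge V_*$ put $y=\sqrt{V_*/V}$ and
$$U(V)=V(1-y)^{7/3},\qquad\theta(V)=\frac{{\rm d}U}{{\rm d}V}=(1-y)^{4/3}(1+y/6),\qquad D(V)=V\theta(V).$$
The function $\theta$ increases strictly from $0$ to $1$, and $D/U=1+\frac76\frac y{1-y}$.

The ratio $I(1+s;1)/s^2=\int_0^1\frac{1-u}{1+us}\,{\rm d}u$ decreases in $s$. Comparing with $s=y/(1-y)$ and using Appendix B, we get
$$I(D;U)\le\frac{49}{36}\,\frac{V_*}{y^2}\,(1-y)^{4/3}\big(-\ln(1-y)-y\big)\le\frac{49V_*}{72}\,(1-y^2).$$
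Since $49V_*/72<1$, it follows that
$$I(D(V);U(V))+\frac{\kappa^2}V\le1-\frac{0.01}V. \tag{19}$$
Also, $I(D(V);V)\to49V_*/72<1$ as $V\to\infty$. Fix $\bar V>V_*$ with $I(D(\bar V);\bar V)<1$.

For $\varrho<1$ set $V_t=V_*+(\bar V-V_*)\varrho^t$ for $t\ge-1$. For $t\ge0$, let $\theta_t$ be the slope of the chord of $U$ over $[V_t,V_{t-1}]$, and put $D_t=\theta_tV_t$. Then $U_t=U(V_t)$. The $\theta_t$ decrease strictly, and $\theta_{t+1}/\theta_t\to\varrho^{4/3}$.

The function $\theta(V)/(V-V_*)^{4/3}$ extends continuously and positively to $V_*$. Therefore $D_t/D(V_t)\to1$ uniformly in $t$ as $\varrho\to1$. Moreover $D\ln(2D/U)$ is bounded on $(V_*,\bar V]$. For $\varrho$ close to 1, (19) thus gives (S1), and we still have $I(D_0;V_0)<1$.

As $t\to\infty$, $I(D_t;V_t)\to V_*>1$. Renumber the sequences so that the last index with $I(D_t;V_t)\le1$ becomes $0$, and discard the earlier ones. Increase $D_0$ slightly, which makes (S2) strict and preserves (S1). Then reset $\theta_0=1$, which changes none of the $U_t$.

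Now $I(\theta_tV_t;V_t)>1$ for all $t\ge1$. So (S3) holds once $r$ is large enough that $I(\theta_{r-1}V_*;V_*)>1$. This is a $(6/5,r)$-schedule with $r$ independent of $k$, and the proof of Theorem 1 is complete. ∎

## VI. Conclusions

The constant in front of $2^{k-1}\ln k$ in the clustering threshold can be raised by a local bias. The statistic used in [11], the number of forcing hyperedges, is already sufficient. It has to be weighted differently for the two colors and compared between the vertices of a hyperedge.

We have not optimized the constants $1.03$ and $6/5$, and we prove no matching upper bound. The argument needs very large $k$ and says nothing about the values $k=5,6$ studied numerically in [11]. It also relies on a preferred color, so it does not extend as it stands to NAE-SAT with random signs.

Two questions seem natural. The first is whether range 2 is minimal, that is, whether every bias at distance 1, symmetric or not, leaves the leading term unimproved. The second is whether simulated annealing run with the weight (4) finds solutions throughout the range (2).

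## Appendix A: Location of the dominant RS solutions

We prove Proposition 4. Write $\rm KL$ for relative entropy, and recall that $d^2\le{\rm KL}$.

**1. A decomposition of $\phi$.** Let $\overline W(\mu)=\mathbb E_{\mu^{\otimes k}}W$ and $\pi_\mu=W\mu^{\otimes k}/\overline W(\mu)$. Let $Q_\xi$ be the law of the $m_b$ given $\xi$. Rearranging (7) gives
$$\phi=H(\mu)+\mathbb E_\mu\ln\lambda_\xi+\alpha\ln\overline W(\mu)-\alpha\,{\rm KL}(\pi\|\pi_\mu)-\Delta,\qquad \Delta=\sum_\xi\mu(\xi)\,{\rm KL}\big(Q_\xi\|q_\xi^{\otimes(l+1)}\big). \tag{20}$$
From the definition of $W$,
$$0\le\overline W(\mu)-1+Y(\mu)\le\mu([1,T])^k .$$
Put $f(\mu)=H(\mu)+\mathbb E_\mu\ln\lambda_\xi-\alpha Y(\mu)$. The choice of $\lambda$ in (3) gives $f(\nu_*)=\alpha(k-1)Y(\nu_*)\ge0$ and
$$f(\nu_*)-f(\mu)={\rm KL}(\mu\|\nu_*)+\alpha\big[Y(\mu)-Y(\nu_*)-\nabla Y(\nu_*)\cdot(\mu-\nu_*)\big]. \tag{21}$$
Each term of $Y$ is convex, so each contributes a non-negative amount to the bracket.

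**2. A trial pair.** Take $\pi=\pi_{\nu_*}$, whose marginal is $\mu=\nu_*(1+O(2^{-k}))$. For this choice
$$\phi+\Delta=H(\mu)+\mathbb E_\mu\ln\lambda_\xi+\alpha\ln\overline W(\nu_*)+(l+1){\rm KL}(\mu\|\nu_*)\ge f(\nu_*)-2^{-k/2}.$$
We need laws $Q_\xi$ with the marginals $q_\xi$ prescribed by $\pi$. For $\xi=\infty$ we take the product law.

For $\xi\le T$, the law $q_\xi$ satisfies (6) by Lemma 2. Under $q_\xi^{\otimes(l+1)}$, let $K_m$ count the entries equal to $m$. For $m\ge1$ its mean $\bar K_m$ lies between $\varepsilon^2$ and $O(L)$. Let $u$ be the vector with coordinates $1$ and $(K_m-\bar K_m)/\bar K_m^{1/2}$ for $m\ge1$. Then $\mathbb E\,uu^{\sf T}$ is within $o(1)$ of the identity in operator norm.

Let $\mathcal G=\Omega_\xi\cap\{\sum_{m\ge1}K_m\le L^2\}$. We have $|u|^2\le\varepsilon^{-3}$ whenever $\sum_{m\ge1}K_m\le L^2$. Lemma 3 and the binomial tail bound thus give $\mathbb E[|u|^2\mathbb I_{\mathcal G^c}]\le\beta_\xi$. The linear system
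$$\mathbb E[\mathbb I_{\mathcal G}\,uu^{\sf T}]\,v=\mathbb E[\mathbb I_{\Omega_\xi^c}\,u]$$
therefore has a solution with $|v|\le\beta_\xi$.

Give $Q_\xi$ the density $\mathbb I_{\Omega_\xi}+\mathbb I_{\mathcal G}\,v\cdot u$ with respect to the product law. It has mass 1 and the required marginal. The density is positive on $\Omega_\xi$ and at most $1+\beta_\xi$, so $\Delta\le\sum_\xi\mu(\xi)\beta_\xi\le\beta/k$. We have built a pair of full support with
$$\phi\ge f(\nu_*)-\beta/k. \tag{22}$$

**3. The marginals of a maximizer.** Now let $(\pi,Q)$ be dominant. If $\mu([1,T])>1/3$, then $\mu(0)$ or $\mu(\infty)$ is below $1/3$, so that $1-\overline W(\mu)\ge c(2/3)^k$. By (20) this would give $\phi\le O(L)-c\alpha(2/3)^k$, contradicting (22).

Hence $\ln\overline W(\mu)\le-Y(\mu)+3^{-k}$. By (20)–(22), each of the following is then at most $\beta/k$: the two terms on the right of (21), the quantity $\alpha\,{\rm KL}(\pi\|\pi_\mu)$, and $\Delta$.

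The bound on ${\rm KL}(\mu\|\nu_*)$ gives $|\mu(t)-\nu_*(t)|\le\beta/k$ for intermediate $t$, since $\nu_*(t)=O(1/k)$. Next write $\mu(\le T)=(1+y)\nu_*(\le T)$. As $\alpha\nu_*(\le T)^k\asymp L/k$, the first term of $Y$ gives $(1+y)^k-1-ky\le\beta$, and so $|y|\le\beta/k$. Thus $\mu=\nu_*+O(\beta/k)$.

Fix $\xi\le T$ and $m\ge1$. Let $X$ count the positions of a hyperedge whose edge variable is $(\xi,m)$, so that $\mathbb E_\pi X=k\mu(\xi)q_\xi(m)$. By Lemma 2,
$$\bar X:=\mathbb E_{\pi_\mu}X=(1+o(1))\,k\mu(\xi)\,w_{\min(\xi,m)}\,x_mL/l\ \ge\ \varepsilon^2/l .$$
Given that one specified position carries $(\xi,m)$, we have $X\le1+J$. Hence $\mathbb E_{\pi_\mu}[X^2e^X]=O(\bar X)$. Applying the inequality $\mathbb E_\pi[sX]\le{\rm KL}(\pi\|\pi_\mu)+\ln\mathbb E_{\pi_\mu}e^{sX}$ with $s=\pm\varepsilon$ gives
$$|\mathbb E_\pi X-\bar X|\le\frac\beta{\varepsilon l}+C\varepsilon\bar X=o(\bar X).$$
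So $q_\xi$ satisfies (6) for every $\xi\le T$.

**4. A maximizer is a BP fixed point.** Step 3 shows that all edge values with $\xi\le T$ have positive probability. So does $(\infty,m)$, because it occurs in every hyperedge where $(m,\infty)$ occurs. The term $H(\xi,m)$ of (7) is therefore smooth near the maximizer.

Suppose $\pi$ or $Q$ missed an allowed configuration. Mixing in a proportion $s$ of the trial pair would then raise $\phi$ by a positive multiple of $s\ln(1/s)$, up to an error $O(s)$ at fixed $k$. This is impossible, so both laws have full support. The constraints are linear, and their Lagrange multipliers give (8), as in [18].

**5. The messages.** For $\xi\le T$, the bound on $\Delta$ gives ${\rm KL}(Q_\xi\|q_\xi^{\otimes(l+1)})\le\beta$. By Lemma 3 and Pinsker's inequality, (5) holds with margin 2 with $Q_\xi$-probability at least $1-\beta$. Fix $m\ge1$.

- Given $m_1=0$, changing $m_1$ to $m$ breaks (5) with probability at most $2\beta$.
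- Given $m_1=m$, changing $m_1$ to $0$ breaks (5) only if the margin fails and $K_m\le\max_t\tau_t+1=O(L)$. By exchangeability this has probability $O(L\beta/\mathbb EK_m)=o(1)$.

By (8) and (10), the two complementary probabilities are $z'/z(\xi,0)$ and $z'/z(\xi,m)$. Here $z'$ is the probability, before conditioning, that the $l$ minima are compatible with both values of $m_1$. Hence $z(\xi,m)/z(\xi,0)=1+o(1)$.

Equations (8) and (10) also give $\widehat p_\xi(\min\underline\xi=m)\propto q_\xi(m)/z(\xi,m)$. This law therefore satisfies (6), and Lemma 3 yields $z(\xi,m)\ge1-\beta_\xi$ for all $m$.

Finally, under $\pi$, the first label has law exactly $\nu$ given that the other $k-1$ form a generic tuple. The probability that they do not is at most $2\pi_\mu(\text{special})+2{\rm KL}(\pi\|\pi_\mu)=O(kL/l)$. Thus $\nu=\mu+O(kL/l)=\nu_*+O(\beta/k)$. ∎

## Appendix B: An elementary inequality

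We show that for $0\le y<1$,
$$2\big(-\ln(1-y)-y\big)\le y^2(1+y)(1-y)^{-1/3}.$$
Both sides vanish at $y=0$, so it suffices to compare their derivatives. With $x=1-y$, this comparison reads
$$2x^{1/3}\le\tfrac23+4x-\tfrac83x^2 .$$
The left side is concave. It lies below its tangents at $x=1/8$ and $x=1$, which are $\frac23+\frac83x$ and $\frac43+\frac23x$. The right side exceeds the first tangent by $\frac43x(1-2x)$, which is non-negative on $[0,\frac12]$. It exceeds the second by $\frac23(4x-1)(1-x)$, which is non-negative on $[\frac14,1]$. ∎
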